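\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Geodesics of Rotation-Invariant Metrics on the Affine Groups:\\
Closed Forms, Nonintegrability, and Chaos on $SA(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian methods for affine image registration need the geodesics of the affine group $GA(n)$ or of its volume-preserving subgroup $SA(n)$. We study their Euler equation for all left-invariant metrics that are also invariant under orthogonal changes of the image coordinates, in every dimension $n\ge2$. Two cases are solvable. If shear and dilation have equal weight, as in the standard metric, the geodesics of $GA(n)$ are given by two matrix exponentials. On $SA(2)$ they are given by elliptic functions and quadratures. In every other case the polynomial first integrals are generated by the energy, the spin and, on $SA(n)$, one determinant, so the equation is not analytically integrable. On $SA(3)$ the Euler flow of each of these metrics has positive topological entropy. The proof uses an exceptional integral of the spin-free motions, which has no polynomial analogue on $SA(n)$ for $n\ge4$.
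\end{abstract}

\section{Introduction}
Affine registration looks for a map $x\mapsto Ax+t$ that brings two images on $\R^n$ into correspondence. Its search space is the Lie group $GA(n)$ of such maps with $\det A>0$, or the subgroup $SA(n)$ with $\det A=1$. An inner product on the Lie algebra defines a left-invariant metric, whose geodesics are the critical curves of
\begin{equation}\label{action}
\int\|(\Omega,v)\|^2\,d\tau,\qquad \Omega=A^{-1}\dot A,\quad v=A^{-1}\dot t .
\end{equation}
Along a geodesic, $(\Omega,v)$ obeys a quadratic differential equation, the Euler equation \cite{Arnold}. We ask when this equation can be integrated, and what happens when it cannot.

Geodesics are the basic ingredient of the Riemannian Newton method \cite{Absil} and of the interpolation and filtering of spatial transformations \cite{Zacur}. Schr\"oter, Helmke and Sauer \cite{SHS} built their registration algorithm on $SA(n)$ from other parameterizations, because the geodesics were accessible only through a nonlinear differential equation. It is natural to ask whether an explicit solution had merely been overlooked. For the usual metrics on $GL(n)$ and $SL(n)$ the geodesics are products of two matrix exponentials; see \cite{MartinNeff}, \cite{BVY}. On the quotient $GA(n)/SO(n)$ with the Fisher metric of the normal distributions they were found by Eriksen \cite{Eriksen} and by Calvo and Oller \cite{CalvoOller}, and Kobayashi \cite{Kobayashi} gave a Lax pair. We are not aware of a corresponding classification on the affine groups themselves.

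We call a left-invariant metric \emph{isotropic} if it is also invariant under conjugation by $O(n)$. The skew-symmetric part $K$ of $\Omega$ is called the \emph{spin}. For $n\ge2$ we prove the following.
\begin{itemize}
\item[(a)] The geodesics have a closed form for the isotropic metrics on $GA(n)$ that give equal weight to shear and dilation. For isotropic metrics on $SA(2)$ they reduce to elliptic functions and quadratures (Section 3).
\item[(b)] For every other isotropic metric on $GA(n)$ or $SA(n)$ we determine all polynomial first integrals of the Euler equation. Complete integrability on the generic coadjoint orbits requires at least $\frac12\dim G$ independent integrals, and there are fewer, even among analytic functions (Theorem \ref{thm:integrals}). Almost every left-invariant metric on $GA(n)$, $n\ge2$, or $SA(n)$, $n\ge3$, also has too few polynomial integrals.
\item[(c)] For isotropic metrics, the spin-free motions on $SA(3)$ have an additional integral of degree six. On $SA(n)$, $n\ge4$, they have no additional polynomial integral (Theorems \ref{thm:lax} and \ref{thm:spinfree}).
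\item[(d)] For every isotropic metric on $SA(3)$, the group used for volume data, the Euler flow has positive topological entropy (Theorem \ref{thm:chaos}).
\end{itemize}

Several of our tools are classical. Bogoyavlensky \cite{Bogo} introduced the Toda lattices of root systems and the description of such systems by successive reflections. The spin-free motions on $SA(3)$ reduce to a lattice of type $G_2$, and the threshold in (c) agrees with the criteria for exponential potentials in \cite{AvM} and \cite{KT}. Differentiating an integral along a special solution and inspecting its complex singularities goes back to Ziglin \cite{Ziglin} and Yoshida \cite{Yoshida}. In (d) we combine a Melnikov integral with chains of near collisions, in the spirit of Bolotin and MacKay \cite{BM}. Left-invariant metrics with positive entropy on nilpotent groups were constructed by Butler \cite{Butler}.

\section{The Geodesic Equation}
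Throughout, $G$ is $GA(n)$ or $SA(n)$ with $n\ge2$. Metrics are isotropic unless stated otherwise.

\subsection{Isotropic Metrics}
Write $\Omega=S+K$ with $S$ symmetric and $K$ skew-symmetric. Traceless symmetric matrices, scalars, skew-symmetric matrices and vectors are inequivalent irreducible $O(n)$-modules. After rescaling the metric and the unit of length, every isotropic metric therefore has the form
\[
\|(\Omega,v)\|^2=\tr S^2+\beta(\tr S)^2+\gamma\tr K\T K+|v|^2,\qquad \beta>-\tfrac1n,\quad\gamma>0 .
\]
The standard metric is $\beta=0$, $\gamma=1$. On $SA(n)$ we have $\tr S=0$, and $\beta$ plays no role. Put
\[
\kappa=\frac{\beta}{1+n\beta}<\frac1n\ \text{ on }GA(n),\qquad \kappa=\frac1n\ \text{ on }SA(n),\qquad \nu=\frac{\kappa}{1-\kappa}.
\]
A variation $\delta A=AX$, $\delta t=Az$ gives $\delta\Omega=\dot X+[\Omega,X]$ and $\delta v=\dot z+\Omega z-Xv$. With $\Pi=S+\beta(\tr S)I+\gamma K$, the critical curves of (\ref{action}) thus satisfy $\dot\Pi=[\Omega\T,\Pi]-vv\T$ and $\dot v=\Omega\T v$. On $SA(n)$ the first equation holds modulo multiples of $I$. This is the Euler equation
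\begin{equation}\label{euler}
\dot S=(1+\gamma)[S,K]-vv\T+\kappa|v|^2I,\qquad \dot K=0,\qquad \dot v=(S-K)v .
\end{equation}

\subsection{The Reduced System}
Set $W=\gamma K$ and $Y=S+W$. The vector field (\ref{euler}) equals $\mathcal X-(1+\gamma)\mathcal R$. Here $\mathcal R$ is the rotation field $\dot Y=[K,Y]$, $\dot v=Kv$, and $\mathcal X$ is the \emph{reduced system}
\begin{equation}\label{red}
\dot Y=-vv\T+\kappa|v|^2I,\qquad \dot v=Yv .
\end{equation}
The two fields commute, because both conserve $K$ and $\mathcal X$ is $O(n)$-equivariant. Hence the change of variables $(Y,v)\mapsto(QYQ^{-1},Qv)$ with $Q=e^{\tau(1+\gamma)K}$ turns solutions of (\ref{euler}) into solutions of (\ref{red}). In the new variables the geodesic is recovered from
\begin{equation}\label{recon}
\dot B=BY\T,\qquad \dot t=Bv,\qquad A=BQ .
\end{equation}

Both fields conserve $K$ and the energy $H$, and on $SA(n)$ also the determinant $D$, where
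\[
H=\tfrac12\big(\tr S^2+\beta(\tr S)^2+|v|^2\big),\qquad D=\det(v,Yv,\dots,Y^{n-1}v).
\]
For $D$, note that along (\ref{red}) the derivative of $Y^kv$ is $Y^{k+1}v$ plus a combination of $v,\dots,Y^{k-1}v$. This gives $\dot D=(\tr Y)D$. Conservation of $H$ and $K$ shows that all real solutions are bounded.

Let $e$ be a unit eigenvector of a matrix $Y_0$ with real eigenvalue $\lambda\neq0$. Then (\ref{red}) has the \emph{rank-one solution}
\begin{equation}\label{rankone}
\begin{gathered}
Y=Y_0-(1+\nu)(\lambda-y)(ee\T-\kappa I),\qquad v=\rho e,\\
y=-\lambda\tanh\lambda\tau,\qquad \rho=\frac{\sqrt{1+\nu}\,\lambda}{\cosh\lambda\tau}.
\end{gathered}
\end{equation}
Indeed, $Ye=ye$, $\dot\rho=y\rho$ and $(1+\nu)\dot y=-\rho^2$. The solution tends to $(Y_0,0)$ as $\lambda\tau\to-\infty$. Every state in which $v$ is an eigenvector of $Y$ lies on such a solution.

\begin{lemma}\label{lem:decay}
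Suppose that $v(0)$ lies in a $Y(0)$-invariant subspace $V$ of dimension $k$, with $k\kappa<1$. Then, along (\ref{red}), $V$ remains invariant and contains $v$. As $\tau\to\infty$, $v$ tends to zero and $Y$ converges.
\end{lemma}
\begin{proof}
The field (\ref{red}) is tangent to the linear space $\{YV\subset V,\ v\in V\}$. There $\frac{d}{d\tau}\tr(Y|_V)=-(1-k\kappa)|v|^2$. Since $Y$ is bounded, $\int|v|^2d\tau<\infty$, so $Y$ converges. Since $\dot v$ is bounded, $v\to0$.
\end{proof}

\section{The Solvable Cases}

\subsection{The Exponential Map of the Affine Group}
For $\beta=0$ the inverse transformation satisfies a linear equation with constant coefficients in the rotating frame.

\begin{theorem}\label{thm:closed}
Let $G=GA(n)$ and $\beta=0$. The geodesic through the identity with initial velocity $(S_0+K,v_0)$ is
\[
A(\tau)=U(\tau)^{-1}e^{\tau(1+\gamma)K},\qquad t(\tau)=U(\tau)^{-1}u(\tau),
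\]
where $Y_0=S_0+\gamma K$, $C=Y_0Y_0\T+v_0v_0\T$, and
\[
\begin{pmatrix}U&u\\ \dot U&\dot u\end{pmatrix}
=\exp\left(\tau\begin{pmatrix}0&I\\ C&2\gamma K\end{pmatrix}\right)
\begin{pmatrix}I&0\\-Y_0\T&v_0\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
Here $\kappa=0$, and (\ref{red}) shows that $YY\T+vv\T$ is constant, hence equal to $C$. Put $U=B^{-1}$ and $u=Ut$. By (\ref{recon}), $\dot U=-Y\T U$ and $\dot u=-Y\T u+v$. Using $Y\T=Y-2W$, we get
\begin{align*}
\ddot U&=vv\T U+(2W-Y)\dot U=CU+2W\dot U,\\
\ddot u&=vv\T u+(2W-Y)\dot u+Yv=Cu+2W\dot u .
\end{align*}
The initial values are as stated.
\end{proof}

Setting $\tau=1$ and translating on the left gives Riemannian normal coordinates around every point of $GA(n)$. They cost two matrix exponentials and one linear solve. For $K=0$ the geodesics project to those of \cite{Eriksen}, \cite{CalvoOller}, up to the choice of units.

\subsection{Area-Preserving Transformations}
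Let $G=SA(2)$. Identify $\R^2$ with $\mathbb C$, so that $Yv=s\bar v+iwv$ with $s\in\mathbb C$ and constant $w\in\R$. For $R=|v|^2$ we have
\[
2H=2|s|^2+R,\qquad s\bar v^2=\tfrac12\dot R+i(D-wR).
\]
Taking absolute values yields
\[
\dot R^2=2R^2(2H-R)-4(D-wR)^2 .
\]
Thus $R$ is an elliptic function, possibly degenerate. If $v\ne0$, then $\frac{d}{d\tau}\arg v=D/R$ determines $v$, and hence $s$. The matrix $B\T$ is a fundamental matrix of the traceless system $\dot z=Yz$, of which $v$ is one solution. So $B$ and $t$ follow by quadratures. If $v=0$, then $Y$ is constant.

\subsection{Spin-Free Motions in Three Dimensions}
The geodesics of $SA(n)$ with $K=0$ are the horizontal lifts of the geodesics of $SA(n)/SO(n)$, the space of ellipsoids of fixed volume. For $n=3$, write $\hat vx=v\times x$ and define $7\times7$ matrices with blocks of sizes $3,1,3$ by
\[
\iota(S)=\diag(S,0,-S),\qquad
E=E(v)=\begin{pmatrix}0&\sqrt2\,v&0\\0&0&\sqrt2\,v\T\\ \hat v&0&0\end{pmatrix},\qquad
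\mathcal L=\iota(S)+\frac{E+E\T}{\sqrt6}.
\]

\begin{theorem}\label{thm:lax}
On $SA(3)$ the solutions of (\ref{euler}) with $K=0$ satisfy $\dot{\mathcal L}=[\mathcal L,E-E\T]/\sqrt6$. The polynomial
\[
J=\tfrac16\tr\mathcal L^6-\tfrac1{12}(2H)^3
\]
is an $SO(3)$-invariant first integral of these solutions, and $J(S,0)=(\det S)^2$.
\end{theorem}
\begin{proof}
Every traceless $3\times3$ matrix $Y$ satisfies
\begin{equation}\label{cross}
Ya\times b+a\times Yb=-Y\T(a\times b).
\end{equation}
For $Y=S$ this gives $[\iota(S),E(v)]=E(Sv)$. Block multiplication gives $[E,E\T]=\iota(3vv\T-|v|^2I)$. Therefore
\[
\frac{[\mathcal L,E-E\T]}{\sqrt6}=\frac{E(Sv)+E(Sv)\T}{\sqrt6}-\iota\big(vv\T-\tfrac13|v|^2I\big)=\dot{\mathcal L}.
\]
So the spectrum of $\mathcal L$ is conserved. A rotation $Q$ conjugates $\mathcal L$ by $\diag(Q,1,Q)$. Finally, $\tr S^6=3(\det S)^2+\frac14(\tr S^2)^3$ for traceless $S$.
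\end{proof}

These matrices come from the decomposition $\mathfrak g_2=sl(3)\oplus\R^3\oplus(\R^3)^*$ of the split exceptional Lie algebra. We shall only need the integral $J$.

\section{First Integrals}
In this section we treat all remaining cases:
\begin{equation}\label{cases}
G=GA(n),\ n\ge2,\ \beta\ne0,\qquad\text{or}\qquad G=SA(n),\ n\ge3 .
\end{equation}
What they have in common is that $0<|\nu|<1$, so $\nu$ is not an integer.

\subsection{Restriction to Zero Translation Velocity}

\begin{lemma}\label{lem:vanish}
Let $F$ be a polynomial integral of (\ref{euler}) that vanishes for $v=0$. On $GA(n)$ we have $F=0$. On $SA(n)$, $F$ is divisible by $D$, and the same holds for integrals of the subsystem $K=0$.
\end{lemma}
\begin{proof}
The integral $F$ vanishes on every orbit along which $v\to0$. By Lemma \ref{lem:decay} this covers all orbits on $GA(n)$, and all orbits with $D=0$ on $SA(n)$.

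If $Y$ has distinct real eigenvalues, then $D(Y,\cdot)$ is a product of $n$ independent real linear forms. Hence it divides $F(Y,\cdot)$. This divisibility is a rank condition on the coefficients. It holds for an open set of $Y$, and so it holds over the field of rational functions of $Y$. By Gauss's lemma it remains to see that the coefficients of $D(Y,\cdot)$ have no common factor. Such a factor would give a complex hypersurface of matrices without a cyclic vector. These matrices satisfy $\operatorname{rank}(Y-zI)\le n-2$ for some $z$. They have codimension three among all traceless matrices and two among the symmetric ones, so there is no such hypersurface.
\end{proof}

\begin{lemma}\label{lem:rot}
Every polynomial integral $F$ of (\ref{euler}) is an integral of (\ref{red}).
\end{lemma}
\begin{proof}
Since the fields commute, $\mathcal RF$ is an integral of (\ref{euler}). Suppose it is not zero. By Lemma \ref{lem:vanish}, $\mathcal RF=D^kF_1$ for an integral $F_1$ that does not vanish identically on $v=0$. On $GA(n)$ we take $k=0$.

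Fix $K$ and average over the closure of the group $\{e^{sK}\}$. The average of $\mathcal RF$ is zero. The function $D$ is invariant and is not identically zero for this $K$. So the average of $F_1$ is zero. On $v=0$, however, the field (\ref{euler}) is $-(1+\gamma)\mathcal R$, and $F_1$ equals its average there. This contradiction shows that $\mathcal RF=0$, and hence $\mathcal XF=0$.
\end{proof}

\subsection{Calculation of the Gradient}
For a polynomial $F(S,K,v)$, let $g$ be its gradient in $v$. Let $P$ be its gradient in $S$ with respect to the inner product $\tr SS'+\beta\tr S\tr S'$. Thus $P$ is symmetric, and traceless on $SA(n)$. For $F=H$ we have $(P,g)=(S,v)$.

\begin{lemma}\label{lem:key}
Assume (\ref{cases}), and let $F$ be a polynomial integral of (\ref{red}). If $e$ is an eigenvector of $Y_0=S_0+W$ with a nonzero real eigenvalue, then $P(Y_0,0)e=aS_0e$ for some $a\in\R$.
\end{lemma}
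\begin{proof}
Take $|e|=1$ and evaluate $P$ and $g$ along the rank-one solution (\ref{rankone}). The differential of $F$ is constant on solutions of the linearized equation. Using variations with $\delta W=0$, we obtain the adjoint equations
\begin{equation}\label{adjoint}
\dot P=-\tfrac12(gv\T+vg\T)+\kappa\langle g,v\rangle I,\qquad \dot g=-Y\T g+2Pv .
\end{equation}
The identity $\dot F=0$ reads $\rho\langle Pe,e\rangle=y\langle g,e\rangle$. With (\ref{adjoint}) it gives $\frac{d}{d\tau}\langle g,e\rangle=y\langle g,e\rangle$. Hence $\langle g,e\rangle=a\rho$ for a constant $a$. Replace $F$ by $F-aH$, so that $g\perp e$. We claim that $h=Pe$ now vanishes identically.

By (\ref{adjoint}) and (\ref{rankone}),
\[
\dot h=-\tfrac12\rho g,\qquad \dot g=-\big(Y_0\T+\nu(\lambda-y)I\big)g+2\rho h .
\]
Eliminating $g$ gives
\begin{equation}\label{second}
\ddot h+\big(Y_0\T+\nu\lambda I-(1+\nu)yI\big)\dot h+\rho^2h=0 .
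\end{equation}
The vector $h$ is a polynomial in $y$ and $\rho$. So it is a rational function of $z=e^{\lambda\tau}$, finite at $0$ and $\infty$, with poles at most at $z=\pm i$. Let $\tau_0$ be a complex time with $z=\pm i$. There
\[
y\sim-(\tau-\tau_0)^{-1},\qquad \rho^2\sim-(1+\nu)(\tau-\tau_0)^{-2}.
\]
If $h\not\equiv0$ has order $k\in\Z$ at $\tau_0$, the leading term of (\ref{second}) gives
\[
(k-1)(k+1+\nu)=0 .
\]
As $\nu\notin\Z$, we get $k=1$. Thus $h$ has no poles on the Riemann sphere and has a zero, which forces $h\equiv0$. Letting $\lambda\tau\to-\infty$ proves the lemma.
\end{proof}

\subsection{The Algebra of Integrals}

\begin{theorem}\label{thm:integrals}
Assume (\ref{cases}). The algebra of polynomial first integrals of (\ref{euler}) is generated by $H$, the entries of $K$ and, if $G=SA(n)$, by $D$. The number of independent real-analytic integrals on the Lie algebra is at most
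\[
N=\tbinom n2+1\ \text{ on }GA(n),\qquad N=\tbinom n2+2\ \text{ on }SA(n),
\]
and $N<\frac12\dim G$.
\end{theorem}
\begin{proof}
Let $F$ be a polynomial integral. By Lemma \ref{lem:rot} we may apply Lemma \ref{lem:key}. Consider the matrices $Y$ with distinct real eigenvalues $\lambda_i$ and eigenvectors $e_i$ such that $\lambda_i+\lambda_j\ne0$ and $\langle e_i,e_j\rangle\ne0$ for all $i,j$. They form a nonempty open subset of $gl(n)$, and of $sl(n)$ if $n\ge3$. At $(Y,0)$ we have $Pe_i=a_iSe_i$. Since $P$ and $S$ are symmetric,
\[
0=(a_i-a_j)\langle Se_i,e_j\rangle=\tfrac12(a_i-a_j)(\lambda_i+\lambda_j)\langle e_i,e_j\rangle .
\]
So all $a_i$ coincide, and $P$ is a multiple of $S$. The identity $P\wedge S=0$ is polynomial and therefore holds on all of $v=0$.

For fixed $K$, the function $F(S,K,0)$ is thus constant on the ellipsoids $H=\mathrm{const}$. Its restriction to a line through $S=0$ is an even polynomial. Hence $F=p(H,K)$ on $v=0$ for a polynomial $p$, and $\deg p(H,K)\le\deg F$. By Lemma \ref{lem:vanish}, $F-p(H,K)$ is zero on $GA(n)$. On $SA(n)$ it equals $DF_1$, where $F_1$ is an integral of smaller degree. Induction proves the first claim.

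The field (\ref{euler}) is homogeneous. So each homogeneous Taylor term of an analytic integral is itself an integral. Near the origin, the differential of an analytic integral therefore lies in the span of the differentials of the $N$ generators. Any $N+1$ analytic integrals are dependent there, and hence everywhere. Finally, $\dim GA(n)=n^2+n$ and $\dim SA(n)=n^2+n-1$ give $N<\frac12\dim G$.
\end{proof}

\begin{corollary}
Let $G=GA(n)$, $n\ge2$, or $G=SA(n)$, $n\ge3$. For all left-invariant metrics outside a countable union of proper algebraic subsets, the Euler equation has at most $N$ independent polynomial integrals.
\end{corollary}
\begin{proof}
On the dual of the Lie algebra, the Euler field depends linearly on the inverse of the inner product. The integrals of degree at most $d$ form the kernel of a matrix with the same dependence. Outside a proper algebraic subset, this kernel is no larger than for a fixed metric satisfying (\ref{cases}). By Theorem \ref{thm:integrals} its dimension is then $O(d^N)$. But $N+1$ independent integrals would make it grow at least like $d^{N+1}$.
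\end{proof}

The proof of Theorem \ref{thm:integrals} needs eigenvectors that are not orthogonal, and so it needs nonzero spin. Without spin, dimension three is exceptional.

\begin{theorem}\label{thm:spinfree}
On $SA(n)$, $n\ge4$, every polynomial integral of the subsystem $K=0$ is a polynomial in $H$ and $D$.
\end{theorem}
\begin{proof}
Fix an orthonormal basis $e_i$ and put $u_i=e_ie_i\T-I/n$. These matrices span the traceless matrices that are diagonal in this basis. On that span, the two ends of (\ref{rankone}) with $e=e_i$ differ by the orthogonal reflection along $u_i$. So $F(\cdot,0)$ is invariant under these reflections.

The angle between $u_i$ and $u_j$ has cosine $-1/(n-1)$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ \cite{Niven}. Hence $F(\cdot,0)$ is invariant under all rotations of the plane of $u_i$ and $u_j$. These rotations generate the full rotation group of the span.

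It follows that $F(S,0)=F(s(ee\T-I/n),0)$ for every unit eigenvector $e$ of $S$, where $s\ge0$ depends only on $\tr S^2$. The right side therefore takes equal values at orthogonal unit vectors. Any two vectors have a common orthogonal vector, so it does not depend on $e$. Thus $F(S,0)$ is a polynomial in $H$. Lemma \ref{lem:vanish} and induction on the degree finish the proof.
\end{proof}

\section{Chaotic Geodesics on $SA(3)$}
From now on $G=SA(3)$, and we work with (\ref{red}). Write $Wx=\omega\times x$, $w=|\omega|$ and $m=v\times Yv$. By (\ref{cross}),
\begin{equation}\label{meq}
\dot m=-Y\T m .
\end{equation}
For small $D$ the logarithms of the components of $v$ follow a billiard in an equilateral triangle. We show that spin deflects the billiard at the corners. The deflection lets us steer an orbit from corner to corner, with two choices each time.

\subsection{The Billiard Approximation}
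Call $Y$ \emph{regular} if its eigenvalues $\lambda(Y)=(\lambda_1,\lambda_2,\lambda_3)$ are real, distinct and nonzero. Let $\ell_i$ be unit left eigenvectors and $e_i$ the dual basis of right eigenvectors. Put $c_i=\langle\ell_i,v\rangle$ and $\xi_i=\log c_i$. Labels are chosen locally, and the signs of the $\ell_i$ are chosen so that $c_i\ge0$. Up to nonvanishing analytic functions of $Y$,
\begin{equation}\label{products}
D\ \text{ equals }\ c_1c_2c_3,\qquad \langle e_k,m\rangle\ \text{ equals }\ c_ic_j\quad(\{i,j,k\}=\{1,2,3\}).
\end{equation}

Let $r_i$ be the linear map of $\R^3$ that replaces $x_i$ by $-x_i$ and adds $x_i$ to the other two coordinates. It acts as the reflection in the side $x_i=0$ of the equilateral triangle
\[
\Delta=\{x:\ x_1+x_2+x_3=-1,\ x_i\le0\}.
\]
The rank-one solution with $e=e_i/|e_i|$ joins $Y$ to
\[
\Phi_i(Y)=Y-\lambda_i(3ee\T-I).
\]
The map $\Phi_i$ keeps $W$, the direction of $e_i$, and the lines of $\ell_j$ for $j\ne i$. The new spectrum is $r_i\lambda$, which is a permutation of $-\lambda$. Let $\vartheta(Y)\in(0,\pi/6)$ be the smallest angle between $\lambda(Y)$ and a side of $\Delta$. It is invariant under $\Phi_i$ and is given by
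\begin{equation}\label{angle}
\sin^23\vartheta=54(\det Y)^2/(\tr Y^2)^3 .
\end{equation}

Let $L$ be a large parameter. We call an error \emph{negligible} if it is $O(e^{-aL})$ for some $a>0$, together with its first derivatives. The next two lemmas are proved in the appendix. Their estimates are uniform on compact sets of data.

\begin{lemma}\label{lem:billiard}
Let $Y^0$ be regular and let $x\in\R^3$ have negative entries. Start at $x$ with velocity $\lambda(Y^0)$, and apply $r_i$ to the velocity whenever the $i$th coordinate vanishes. Suppose that during $[0,\theta]$ this path meets the walls $i_1,\dots,i_k$, one at a time, and ends off the walls. Put $r=r_{i_k}\cdots r_{i_1}$ and $\Phi=\Phi_{i_k}\circ\dots\circ\Phi_{i_1}$.

Then, for $(Y,\xi/L,T/L)$ near $(Y^0,x,\theta)$, the time-$T$ map of (\ref{red}) is
\[
(Y,\xi)\mapsto\big(\Phi(Y),\ r(\xi+T\lambda(Y))+\psi(Y)\big)
\]
up to a negligible error, where $\psi$ is analytic and independent of $L$. On $[0,T]$ the vector $m$ is exponentially small. The same holds for $c_3=0$, with the third coordinate omitted.
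\end{lemma}

An orbit approaching the corner $x^0=(0,0,-1)$ has two positive eigenvalues. We label them so that $0<\lambda_1<\lambda_2$, and we call
\[
\sigma=\xi_1/\lambda_1-\xi_2/\lambda_2
\]
the \emph{impact parameter}.

\begin{lemma}\label{lem:corner}
Fix a regular spectrum $\lambda^*$ with $0<\lambda_1^*<\lambda_2^*$ and a compact interval $\mathcal I$. Let $\sigma\in\mathcal I$, and let $Y$ be close enough to a symmetric matrix with spectrum $\lambda^*$.
\begin{itemize}
\item[(a)] There is a unique solution with $c_3=0$ for which $Y(\tau)\to Y$, $\xi_1-\lambda_1\tau\to\lambda_1\sigma$ and $\xi_2-\lambda_2\tau\to0$ as $\tau\to-\infty$. As $\tau\to+\infty$ it tends to $(Y^+,0)$. The matrix $Y^+=Y^+(Y,\sigma)$ is regular and analytic in $(Y,\sigma)$. Its two eigenvalues in the plane of motion, again labelled $1$ and $2$, are negative.
\item[(b)] Let $\varepsilon>0$ be small and $T_0=2\varepsilon L/\lambda_2^*$. Start at $(Y,\xi)$ with $|D|=e^{-L}$, $\xi_2=-\varepsilon L$ and impact parameter $\sigma$. Up to a negligible error, the state at time $T_0$ is
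\[
\big(Y^+,\ Lx^0+(T_0-\varepsilon L/\lambda_2)\,\lambda(Y^+)+\psi_0(Y,\sigma)\big),
\]
where $\psi_0$ is analytic and independent of $L$.
\end{itemize}
\end{lemma}

\subsection{Calculation of the Deflection}
Along a solution from Lemma \ref{lem:corner}(a), the vector $m/|m|=\pm\ell_3$ is constant. Put $\chi=\langle\omega,m/|m|\rangle$.

\begin{lemma}\label{lem:deflect}
There is an analytic function $\mu$ with
\[
\vartheta(Y^+(Y,\sigma))=\vartheta(Y)+\chi\,\mu(Y,\sigma).
\]
For symmetric $Y$, the function $\mu(Y,\cdot)$ depends only on the spectrum of $Y$. For the spectrum $(1,2,-3)$ it takes both signs on $\R$.
\end{lemma}
\begin{proof}
Orthonormalize $v,Yv$. In this moving basis of the plane of motion,
\[
v=\begin{pmatrix}b_0\\0\end{pmatrix},\qquad Y=\begin{pmatrix}a_1&b_1-2\chi\\ b_1&a_2\end{pmatrix},\qquad b_0,b_1>0 .
\]
The basis turns with angular speed $b_1$, and (\ref{red}) becomes
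\begin{equation}\label{toda}
\begin{aligned}
\dot b_0&=a_1b_0,& \dot a_1&=-\tfrac23b_0^2+2b_1^2-2\chi b_1,\\
\dot b_1&=(a_2-a_1)b_1,\quad& \dot a_2&=\tfrac13b_0^2-2b_1^2+2\chi b_1 .
\end{aligned}
\end{equation}
Introduce canonical variables by $b_0=e^{q_1}$, $b_1=e^{q_2-q_1}$, $p_1=2a_1+a_2$ and $p_2=a_1+2a_2$. Then (\ref{toda}) has the Hamiltonian
\[
H_0-2\chi b_1,\qquad H_0=a_1^2+a_1a_2+a_2^2+\tfrac12b_0^2+b_1^2 .
\]
The integral of Theorem \ref{thm:lax} restricts to a polynomial $J(a,b)$ with $\{J,H_0\}=0$ and $J(a,0)=(a_1a_2(a_1+a_2))^2$.

At both ends of the solution, $b_0$ and $b_1=|m|/|v|^2\asymp c_1c_2/(c_1^2+c_2^2)$ decay exponentially, and the $a_i$ tend to eigenvalues. Hence
\[
(\det Y^+)^2-(\det Y)^2=-2\chi\int_{\R}\{J,b_1\}\,d\tau .
\]
The integrand is $b_1$ times a polynomial, so the integral is analytic in $(Y,\sigma)$. The value $\tr Y^2=2H-2w^2$ is the same at both ends. By (\ref{angle}), the first claim holds with $\mu$ equal to this integral times a nonvanishing analytic factor. For $W=0$ the factor does not depend on $\sigma$, and everything depends only on $\lambda$ and $\sigma$ by $O(3)$-equivariance.

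Now let $W=0$. The Hamiltonian flow of $J$ preserves the energy, so it is complete, and it commutes with (\ref{toda}). As $b\to0$ it becomes a translation of $q$ in the direction $\partial J/\partial p$. At a regular spectrum this direction is independent of $\partial H_0/\partial p$. So the flow of $J$ shifts $\sigma$ at a constant nonzero rate. Consequently $\mu$ is a nonzero constant multiple of $\Theta'(\sigma)$, where
\[
\Theta(\sigma)=\int_\R b_1\,d\tau
\]
is the total angle through which $v$ turns.

We claim that $\Theta\to3\pi/2$ as $\sigma\to\pm\infty$. Apply Lemma \ref{lem:billiard} with $c_3=0$ and $L=|\sigma|$. The solution follows a billiard path in the wedge $x_1,x_2\le0$, of angle $\pi/3$, that misses the corner. Its unfolding is a line. This line crosses exactly three walls and exactly three images of the bisector $x_1=x_2$. The proof of that lemma shows that $v$ turns by $o(1)$ during a reflection. Before, between and after the reflections, $v$ stays in the quadrant spanned by the orthonormal vectors $e_1,e_2$, which move by $o(1)$. At each end of such a leg, $v$ points along $e_1$ or $e_2$ up to $o(1)$, according to which of $\xi_1,\xi_2$ is larger. A leg therefore contributes $\pi/2+o(1)$ if it crosses the bisector, and $o(1)$ otherwise. This proves the claim.

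On the other hand, (\ref{toda}) with $\chi=0$ has the solution
\[
a_1=-\tanh\tau,\qquad a_2=-2\tanh\tau,\qquad b_0=\frac3{\cosh\tau},\qquad b_1=\frac{\sqrt{5/2}}{\cosh\tau}.
\]
Its incoming spectrum is $(1,2,-3)$, and its angle is $\Theta=\pi\sqrt{5/2}>3\pi/2$. So $\Theta'$ takes both signs for this spectrum.
\end{proof}

\subsection{Positive Entropy}

\begin{theorem}\label{thm:chaos}
For every isotropic metric on $SA(3)$, the Euler flow has positive topological entropy on every sphere $\|(\Omega,v)\|=\mathrm{const}>0$. More precisely, fix $H=7$ and a sufficiently small spin $K\neq0$. Then the entropy is positive on the common level set of $H$, $K$ and $D$ for every sufficiently small $D\ne0$.
\end{theorem}
\begin{proof}
The first statement follows from the second by scaling. The symmetry $v\mapsto-v$ changes the sign of $D$, so we only prescribe $|D|=e^{-L}$. We first choose $\lambda^*$ and $\mathcal I$, then $w$ small, then $\varepsilon$ small, and finally $L$ large. Constants in estimates for $L\to\infty$ may depend on the earlier choices.

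\medskip\noindent\emph{Step 1: Targets.}
Unfold $\Delta$ to the triangular tiling of the plane, with $x^0$ as origin. The vertices form a lattice. A surjective homomorphism from this lattice to $\Z/3$, the \emph{class}, tells to which corner of $\Delta$ a vertex folds. We measure directions from the side at $x^0$ that is nearest to the outgoing ray.

Choose $\lambda^*$ near $(1,2,-3)$, with $|\lambda^*|^2=14$, so that its angle $\vartheta^*$ has quadratic irrational slope in lattice coordinates. By Lemma \ref{lem:deflect} we may assume that $\mu_*=\mu(\diag\lambda^*,\cdot)$ changes sign at some $\sigma_0$. Since $\mu_*$ is analytic, there is a compact interval $\mathcal I$ around $\sigma_0$ with $\mu_*'\neq0$ on $\mathcal I\setminus\{\sigma_0\}$. Take $\mathcal I$ so short that the unit eigenvectors of $Y^+(\diag\lambda^*,\sigma)$ vary by less than $1/100$ on it. Let $\mu_0>0$ be the smaller of the values of $|\mu_*|$ at the endpoints, and put $\delta=\mu_0w/8$.

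The slope has bounded partial quotients. Two consecutive convergents therefore give a lattice basis $Z',Z''$ with directions within $\delta$ of $\vartheta^*$ and lengths $O(\delta^{-1/2})$. One of them, say $Z''$, has nonzero class. We call the nine vectors
\[
Z=Z'+jZ'',\qquad j=1,\dots,9,
\]
the \emph{targets}. They are primitive and have distinct lengths $O(w^{-1/2})$. Each class occurs three times. Two distinct targets span a parallelogram of area bounded below, so their directions satisfy
\begin{equation}\label{gaps}
c\,\delta\le|\vartheta_Z-\vartheta_{\tilde Z}|\le2\delta
\end{equation}
with $c>0$ independent of $w$.

\medskip\noindent\emph{Step 2: Admissible arcs.}
Consider a $C^1$ curve of states in the level set with $0<\lambda_1<\lambda_2$ and $\xi_2=-\varepsilon L$, parameterized by its impact parameter $\sigma\in\mathcal I$. Call it \emph{admissible} if, for some target $Z_0$ and all $\sigma$,
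\begin{equation}\label{adm}
|dY/d\sigma|\le L^{-1/2},\qquad |\vartheta(Y)-\vartheta_{Z_0}|\le L^{-1/2},\qquad |\langle\omega,\ell_3\rangle|\ge w/2 .
\end{equation}
On such an arc $\tr Y^2=14-2w^2$ up to a negligible error. Hence $Y$ is within $O(w)$ of a symmetric matrix with spectrum $\lambda^*$.

Admissible arcs exist. Take a fixed $Y=S+W$ with $\tr S^2=14$, $\ell_3=\omega/w$ and $\vartheta(Y)=\vartheta_{Z_0}$. Determine $\xi$ from $\sigma$ and $D$, and rescale $S$ by a negligible amount to obtain $H=7$.

We show next that the flow carries two disjoint pieces of any admissible arc onto admissible arcs.

\medskip\noindent\emph{Step 3: Aiming at a target.}
Let $\varphi(\sigma)=\vartheta(Y^+(Y(\sigma),\sigma))$, and let $\chi_0$ be the value of $\chi$ at $\sigma_0$. Then $w/2\le|\chi_0|\le w$. Lemma \ref{lem:deflect} and (\ref{adm}) give
\[
\varphi=\vartheta_{Z_0}+\chi_0\big(\mu_*+O(w)\big)+O(L^{-1/2})\qquad\text{in }C^1(\mathcal I).
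\]
Let $Z\ne Z_0$ be a target. By (\ref{gaps}), the modulus of $(\vartheta_Z-\vartheta_{Z_0})/\chi_0$ lies between $c\mu_0/8$ and $\mu_0/2$. Hence $\varphi(\sigma_Z)=\vartheta_Z$ at a point $\sigma_Z$ whose distance from $\sigma_0$ and from the ends of $\mathcal I$ is bounded below. On a neighbourhood of $\sigma_Z$ of fixed size we have $|\varphi'|\ge c'w$, with $c'>0$.

\medskip\noindent\emph{Step 4: Arrival.}
Since $Z$ is primitive, the segment from $0$ to $Z$ meets no other vertex. For $\sigma$ near $\sigma_Z$, apply Lemma \ref{lem:corner}(b), and then Lemma \ref{lem:billiard} along this segment. Near its end the state is, up to a negligible error,
\[
\big(\Phi(Y^+),\ L\,rx^0+s\,r\lambda(Y^+)+\psi_1(Y,\sigma)\big).
\]
Here $s$ is the elapsed time minus $\varepsilon L/\lambda_2(Y)$, and $\psi_1$ is analytic and independent of $L$. Relabel the coordinates so that the new corner is $x^0$ and the new eigenvalues satisfy $0<\lambda_1<\lambda_2$. Stop when $\xi_2=-\varepsilon L$. The stopping time has derivative $O(L)$, so negligible errors remain negligible. The term with $s$ does not affect the new impact parameter, which is
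\[
\tilde\sigma=L\left(\frac{(rx^0)_1}{(r\lambda(Y^+))_1}-\frac{(rx^0)_2}{(r\lambda(Y^+))_2}\right)+O(1)\qquad\text{in }C^1 .
\]
The bracket vanishes exactly when the line through $rx^0$ with direction $r\lambda(Y^+)$ meets the new corner. The point $rx^0$ is at distance $|Z|$ from that corner. As a function of the direction $\varphi$, the bracket therefore has a simple zero at $\vartheta_Z$. The length $|\lambda(Y^+)|$ is constant up to a negligible error.

By Step 3, $\tilde\sigma(\sigma_Z)=O(1)$ and $|d\tilde\sigma/d\sigma|\ge c''L$ near $\sigma_Z$, with $c''>0$. So an interval within $O(1/L)$ of $\sigma_Z$ is mapped diffeomorphically onto $\mathcal I$. On it the new matrix $\tilde Y$ satisfies
\[
|d\tilde Y/d\tilde\sigma|=O(1/L),\qquad \vartheta(\tilde Y)=\vartheta_Z+O(1/L).
\]
The constants are uniform over all admissible arcs, because the matrices range over a compact set and there are only nine targets. Thus the first two conditions of (\ref{adm}) hold for the new arc.

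\medskip\noindent\emph{Step 5: Choice of the corner.}
All matrices obtained from $Y^+$ by the maps $\Phi_i$ have skew-symmetric part $W$ and spectrum near $\pm\lambda^*$, up to order. Their left eigenvectors are therefore orthonormal, and agree with the right eigenvectors, up to $O(w)$. So each $\Phi_i$ moves the lines $\R\ell_k$ by $O(w)$. The segment to $Z$ crosses $O(w^{-1/2})$ walls, and $\Phi$ moves these lines by $O(w^{1/2})$.

At $\sigma_0$, some index $k$ satisfies $|\langle\omega,\ell_k(Y^+)\rangle|\ge(3^{-1/2}-O(w))w$. By the choice of $\mathcal I$, for all $\sigma$ and all targets,
\[
|\langle\omega,\ell_k(\Phi(Y^+))\rangle|\ge\big(3^{-1/2}-\tfrac1{100}-O(w^{1/2})\big)w\ge0.55\,w .
\]
Take a target whose class is the corner $x_k=-1$. The relabelling in Step 4 turns $k$ into $3$, so the third condition of (\ref{adm}) holds as well. There are three targets of this class, and at least two differ from $Z_0$. They give the two required pieces.

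\medskip\noindent\emph{Step 6: Counting orbits.}
Iterate the construction. Nested compact intervals give an orbit for every infinite branch of a binary tree. Let $\tau_j$ be the times at which this orbit reaches the successive arcs, and let $Z_j$ be the target chosen at time $\tau_j$. Then
\[
\tau_{j+1}-\tau_j=L|Z_j|/\sqrt{14-2w^2}+O(\varepsilon L),
\]
with an implied constant independent of $\varepsilon$. In each window $[\tau_j,\tau_j+T_0]$ the orbit follows a solution from a compact family in Lemma \ref{lem:corner}(a). So $|m|$ exceeds a fixed $m_0>0$ somewhere in the window. Outside the windows $|m|<m_0/2$, by Lemma \ref{lem:billiard}.

Suppose that the values of $|m|$ on two such orbits differ by less than $m_0/2$ up to time $CLk$, where $C$ is a large constant depending on $w$. In that range, each window of either orbit meets a window of the other. The windows have length $O(\varepsilon L)$, and the gaps between them are much longer. By induction, the first $k+1$ windows meet in order. The targets have distinct lengths and $\varepsilon$ is small, so the first $k$ targets agree.

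Thus $|m|$ separates $2^k$ orbits by at least $m_0/2$ within time $CLk$. This function is rotation invariant, so it also separates the corresponding solutions of (\ref{euler}). It is Lipschitz on the compact level set. The topological entropy is therefore at least $(\log2)/(CL)$.
\end{proof}

\section{Conclusions}
For isotropic metrics, the obstacle noted in \cite{SHS} depends sharply on the group. On $GA(n)$ with the standard metric it disappears, since Theorem \ref{thm:closed} gives exact geodesic steps. On $SA(2)$ it reduces to elliptic functions and quadratures. On $SA(n)$, $n\ge3$, no isotropic choice of weights makes the Euler equation analytically integrable, and on $SA(3)$ every such choice produces chaotic orbits.

We have not proved positive entropy for $n\ge4$, where the unfolded billiard no longer forms a lattice. Our results also leave open whether some exceptional non-isotropic metric on $SA(n)$, $n\ge3$, is integrable.

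\section{Appendix: Proof of the billiard approximation}
We prove the estimates for complex initial data within distance $L^{-2}$ of real data, keeping time real. All scalar products are extended bilinearly. Over times $O(L)$ the imaginary parts of the $\xi_i$ then stay $O(1/L)$. The errors are holomorphic in the initial data. By Cauchy's estimate, an exponentially small bound on an error gives one on its derivatives.

\medskip\noindent\emph{Free flight.}
Differentiating $Y\T\ell_i=\lambda_i\ell_i$ gives
\[
(Y\T-\lambda_iI)\dot\ell_i=(\dot\lambda_i-\tfrac13|v|^2)\ell_i+c_iv .
\]
For regular $Y$ this and $\langle\dot\ell_i,\ell_i\rangle=0$ imply $\dot\ell_i=c_i\,O(|c|)$. Therefore
\begin{equation}\label{free}
\dot Y=O(|c|^2),\qquad \dot\xi=\lambda(Y)+O(|c|^2),
\end{equation}
with right sides analytic in $(Y,c)$. Suppose that the path $\xi+\tau\lambda(Y)$ stays in $\operatorname{Re}\xi_i\le-\eta L+O(1)$ for a time $O(L)$, where $\eta>0$. Integration of (\ref{free}) shows that the solution stays within $O(L^2e^{-2\eta L})$ of $(Y,\xi+\tau\lambda(Y))$. By (\ref{free}), the time derivative of this difference is exponentially small too.

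\begin{proof}[Proof of Lemma \ref{lem:billiard}]
By composition it suffices to treat one reflection, say at wall $1$. Near this reflection the other two coordinates of the path are less than $-2a$ for some $a>0$. Choose $\eta$ much smaller than $a$. Let $\tau_1<\tau_2$ be real times at which the incoming and outgoing legs have $\operatorname{Re}\xi_1=-\eta L+O(1)$. Outside $[\tau_1,\tau_2]$ we use the free flight estimate. Write $\xi^-(\tau)=\xi+\tau\lambda(Y)$.

At time $\tau_1$, setting $c_2=c_3=0$ changes the state by $O(e^{-aL})$. The new state lies on a rank-one solution with some peak time $\tau_0$, whose incoming matrix is exponentially close to $Y$. This solution is bounded, because $\operatorname{Im}\lambda_1(\tau-\tau_0)=O(1/L)$. Gronwall's inequality loses a factor $e^{O(\eta L)}$. So the two solutions stay within $O(e^{-aL/2})$ on $[\tau_1,\tau_2]$. In particular, the direction of $v$ changes by an exponentially small amount there.

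Let $\equiv$ denote equality up to an analytic function of $Y$, independent of $L$, and an exponentially small error. Formula (\ref{rankone}) shows that $Y(\tau_2)$ is exponentially close to $\Phi_1(Y)$, and that
\[
\xi_1^-(\tau)\equiv\lambda_1(\tau-\tau_0),\qquad \xi_1(\tau_2)\equiv-\xi_1^-(\tau_2).
\]

For the two small coordinates we use $m$. Say $|c_3|=O(|c_2|)$ at time $\tau_1$, and write $m=\sum d_j\ell_j$. By (\ref{products}), at that time $d_2=O(|d_3|)$ and $d_1=O(e^{-aL/2}|d_3|)$. Along the rank-one solution, equation (\ref{meq}) has the solutions
\[
\ell_j\exp\Big(-\int\big(\lambda_j+\tfrac12(\lambda_1-y)\big)d\tau\Big),\qquad j=2,3 .
\]
Gronwall's inequality for (\ref{meq}) shows that $d_3$ is multiplied by this exponential factor, with an exponentially small relative error. Since $y=\dot\rho/\rho$,
\[
\tfrac12\int_{\tau_1}^{\tau_2}(\lambda_1-y)\,d\tau\equiv\lambda_1(\tau_2-\tau_0)\equiv\xi_1^-(\tau_2).
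\]
Now use $\log(\pm d_3)\equiv\xi_1+\xi_2$ and $-\lambda_3=\lambda_1+\lambda_2$. At time $\tau_2$ they give $\xi_1+\xi_2\equiv\xi_2^-$, that is, $\xi_2\equiv\xi_2^-+\xi_1^-$. If $c_3\neq0$, conservation of $D$ then gives $\xi_3\equiv\xi_3^-+\xi_1^-$. Thus $\xi\equiv r_1\xi^-$.

The case $|c_2|=O(|c_3|)$ is symmetric. It gives the same function $\psi$, since the two cases overlap for every $Y$. Finally, $m$ is exponentially small on $[\tau_1,\tau_2]$ by the estimates above, and $m=O(|c|^2)$ elsewhere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
Let $c_3=0$, and let $\operatorname{Re}\xi_1$ and $\operatorname{Re}\xi_2$ be very negative. We look for a solution on $\tau\le0$ of the form $(Y,\xi+\tau\lambda(Y))$ plus an exponentially decaying correction. Integrate (\ref{free}) from $-\infty$ and substitute the first equation into the second. In an exponentially weighted supremum norm this is a contraction, with constant $O(\max_i|e^{2\xi_i}|)$. So the solution exists, is unique, and is holomorphic in the asymptotic data $(Y,\xi)$. The map from these data to the state at time $0$ differs from the identity by $O(\max_i|e^{2\xi_i}|)$, and so it has a holomorphic inverse. The same holds at $+\infty$ when both eigenvalues in the plane are negative.

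(a) Existence and uniqueness follow by a time shift, and $Y^+$ exists by Lemma \ref{lem:decay}. Let $Y$ be symmetric. Conservation of $H$ and $J$ shows that $Y^+$ has the spectrum of $Y$ or of $-Y$, so it is regular. By (\ref{meq}), $m$ never vanishes. Hence both components of $v$ in the plane are nonzero for large $\tau$. They tend to zero, so by (\ref{free}) both eigenvalues in the plane are negative. At a large finite time the solution is therefore in the domain of the asymptotic data at $+\infty$. This remains true for nearby $(Y,\sigma)$. Thus $Y^+$ and the limits of $\xi_i-\lambda_i(Y^+)\tau$, $i=1,2$, are analytic in $(Y,\sigma)$.

(b) Initially $c_3=e^{-L+O(\varepsilon L)}$ by (\ref{products}). By Gronwall's inequality, setting $c_3=0$ changes the solution by $O(e^{-L/2})$ on $[0,T_0]$. Up to exponentially small changes of its asymptotic data, the resulting solution is the one from (a), started at time $-\varepsilon L/\lambda_2$. At time $T_0$ its components $c_1,c_2$ are exponentially small, but of size at least $e^{-O(\varepsilon L)}$. The asymptotic data at $+\infty$ therefore give the stated formulas for $Y$, $\xi_1$ and $\xi_2$. The formula for $\xi_3$ follows from (\ref{products}).
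\end{proof}

\end{document}
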